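# Completing a separable joint choice is EXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint choice is separable if the selection in any set of dimensions does not depend on the menus offered in the others. Data on an incomplete family of menus can pass every comparison this definition prescribes and still admit no separable completion. We prove that, when the number of dimensions is part of the input, deciding whether a completion exists is EXP-complete, both for stochastic and for set-valued choices. Hence, unconditionally, no polynomial-time test exists. For stochastic choices, hardness survives an inverse-polynomial error in the choice probabilities. It holds with three alternatives per dimension, and it holds, separately, when each observed menu varies in only two dimensions. We also characterize the domains on which every separable stochastic joint choice can be completed.

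## Introduction

Carpentiere, Giarlotta, Petralia and Sudano (2025) define separability directly on choices from multidimensional menus, without assuming a preference. They look for effective tests of this property, and close with two problems. Real datasets may lack the richness their tests need, and the theory should be extended to stochastic choice.

These problems interact. The definition of separability compares two observed menus that agree in some dimensions. The hypothesis of interest is that the agent behaves separably on all menus, observed or not. Thus the data are consistent with separability exactly when they have a *separable completion*. For deterministic single-valued choices, the pairwise comparisons guarantee a completion. For stochastic and set-valued choices, they do not.

Our main result, Theorem 2, shows that no efficient test closes this gap. Deciding whether an explicitly listed stochastic dataset, with arbitrarily many dimensions, has a separable completion is complete for deterministic exponential time (EXP). Unlike an NP-hardness result, this excludes a polynomial-time test without any unproved conjecture.

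The difficulty does not come from knife-edge probabilities. Fix $\eta>0$, and let $N$ be the length of the dataset. It is EXP-hard to distinguish data that some separable behavior fits exactly from data that every separable behavior misses, on some observed menu, by more than $N^{-\eta}$. This is so with three alternatives per dimension, whereas with two the problem is in NP. It is also so, with larger sets of alternatives, when only two dimensions vary in each observed menu.

On the positive side, Theorem 1 identifies all domains on which the pairwise comparisons are conclusive for stochastic choice.

#### Relation with literature

Stochastic separability is the *marginality* condition of Chambers, Masatlioglu and Turansick (2024), known in physics as no-signalling. They, and Kashaev, Plávala and Aguiar (2024), ask when such behavior is a mixture of deterministic separable choices. We ask when incomplete data are compatible with marginality at all. Extensions of this kind are considered by Mansfield and Barbosa (2014). Holmgren and Yang (2019) also distinguish no-signalling on the observed inputs from no-signalling on all inputs.

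The corresponding marginal problem is NP-complete for probability distributions (Pitowsky, 1991). For quantum states it is QMA-complete at inverse-polynomial precision (Liu, 2006; Broadbent and Grilo, 2022). Theorem 2 gives the no-signalling counterpart.

The closest hardness results are of two kinds. First, existential pebble games are EXP-complete (Kolaitis and Panttaja, 2003). So is Weisfeiler–Leman equivalence of variable dimension (OpenAI, 2026), which is tied to systems of consistent local distributions by Atserias and Maneva (2013). These are statements about exact consistency, with no tolerance for error. Second, Kalai, Raz and Rothblum (2014) give no-signalling proof systems for EXP. Their games tolerate error, but each player has exponentially many questions, so they cannot be listed as datasets. Our main step compresses such a game into polynomially many explicit two-dimensional choice probabilities, at a polynomial loss in tolerance. Borrowed devices are credited where they appear.

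Section 1 defines completions. Section 2 characterizes the conclusive domains. Section 3 proves the main theorem. Section 4 treats set-valued choices and rationalizability, and Section 5 concludes.

## 1. Separable completions

### Stochastic joint choices

Let $Q$ be a finite set of dimensions, with a finite set $X_q$ of alternatives for each $q\in Q$. A *menu* is a tuple $A=(A_q)_{q\in Q}$ with $\varnothing\ne A_q\subseteq X_q$. A *domain* $\mathfrak M$ is a nonempty family of menus.

**Definition 1.** A *stochastic joint choice* $\rho$ on $\mathfrak M$ assigns to each $A\in\mathfrak M$ a probability law $\rho_A$ on $\prod_q A_q$. It is

- *separable* if $\rho_A$ and $\rho_B$ have the same marginal on $S\subseteq Q$ whenever $A,B\in\mathfrak M$ agree on $S$;
- *complete* if $\mathfrak M$ contains all menus;
- *completable* if it is the restriction of a complete separable stochastic joint choice.

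We measure the failure of completability by
$$\delta(\rho)=\min_{\rho'}\max_{A\in\mathfrak M}\ \mathrm{TV}(\rho_A,\rho'_A),$$
where $\rho'$ is complete and separable, and TV is total variation distance.

### Consistent families

A *component* of $\mathfrak M$ is a pair $(q,A_q)$ with $A\in\mathfrak M$ and $|A_q|\ge2$. We regard it as a variable with values in $A_q$. A set of components is *observed* if they all come from one menu of $\mathfrak M$, and *transversal* if their dimensions are distinct. A family of laws indexed by sets of variables is *consistent* if the law on each set has the laws on its subsets as marginals.

A separable stochastic joint choice is the same as a consistent family on the observed sets.

**Lemma 1.** *A separable stochastic joint choice is completable if and only if its family extends to a consistent family on all transversal sets.*

*Proof.* The marginals of a completion give an extension. Conversely, take an extension and any menu $A$. The entries of $A$ that are components of $\mathfrak M$ form a transversal set. Select from them according to the extension, and elsewhere select the first available item in a fixed order. The marginal on $S$ then depends only on $A_S$. ∎

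**Counterexample 1** (*A separable choice with no completion*). A diner faces main-course menus $A,A'$, drink menus $B,B'$, and a dessert menu $C$. Each has a light and a rich item, and each item is selected with probability $1/2$. In every observation two of these menus are offered, and the third dimension is a singleton.

The selections always match in type on $(A,B)$, $(A,B')$ and $(A',B)$, and never match on $(A',B')$. These data, the correlations of Popescu and Rohrlich (1994), are completable by Lemma 1.

Add the observation that selections always match on $(A,C)$. The data remain separable. In a completion, the menus $(A,B,C)$ and $(A,B',C)$ force $C$ to match both $B$ and $B'$. Then $(A',B,C)$ forces $A'$ to match $C$, and $(A',B',C)$ forces $A'$ to match $B'$, a contradiction.

## 2. Domains on which separability is conclusive

Let $G$ be the graph whose vertices are the components of $\mathfrak M$, two being adjacent if they are observed together. The *color* of a vertex is its dimension, so adjacent vertices have different colors.

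**Definition 2.** A *hole* is an induced cycle with at least four vertices. A *hub* of a hole $H$ is a vertex adjacent to all of $H$. The *zone* of $H$ is the connected component containing $H$ after its hubs are deleted.

**Theorem 1.** *The following statements are equivalent for a domain $\mathfrak M$:*

*(i) every separable stochastic joint choice on $\mathfrak M$ is completable;*

*(ii) every clique of $G$ is observed, and the zone of every hole has only two colors.*

*Proof.* **(i)⟹(ii).** Label two items of each component by 0 and 1. In the examples below, all unmentioned variables are constant.

Suppose $C$ is a minimal unobserved clique, so $|C|\ge3$. On each subset of size $|C|-1$, let exactly one variable, chosen uniformly, equal 1. By symmetry this family is consistent. No assignment on the transversal set $C$ has exactly one 1 in every such subset, so there is no completion.

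Suppose next that the zone of a hole $H$ has at least three colors. We find an induced subgraph $J$ with at least three colors, and an edge $e$ in no triangle of $J$, such that $J-e$ is connected. If $H$ has at least three colors, take $J=H$ and any edge. Otherwise, add to $H$ a shortest path in its zone to a vertex $z$ of a third color. Every triangle of $J$ contains $z$. Since $z$ is not a hub, we can take for $e$ an edge of $H$ at a vertex not adjacent to $z$.

On each observed subset of $J$, let all variables equal one fair bit, except that the endpoints of $e$ take opposite values. This family is consistent. Given a completion, write $x\equiv y$ if $x,y$ have different colors and are almost surely equal. If $x\equiv y\equiv y'$ and the three colors differ, then $x\equiv y'$.

The connected graph $J-e$ contains a three-vertex path with three colors. So there is a maximal set $Y\subseteq J$, with at least three colors, in which all differently colored vertices are related by $\equiv$. Suppose $x\equiv y\in Y$. Then $x\equiv y'$ for every $y'\in Y$ of a third color. Through such a $y'$, the vertex $x$ is also related to all vertices of $Y$ colored like $y$. Thus $x\in Y$. By connectedness $Y=J$, which contradicts the law on $e$.

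**(ii)⟹(i).** Let $U$ be the union of all zones. We prove, for every properly colored graph with two-colored zones, that a consistent family on the cliques extends to all sets $R$ such that $R\cap U$ is transversal. Lemma 1 then applies.

We use induction on the number of vertices, noting that zones can only shrink in induced subgraphs. If there is no hole, the family has a joint law on all vertices, by the theorem of Vorob'ev (1962) for chordal graphs. Otherwise fix a hole $H$. We repeatedly use the following consequence of the hypothesis:

(∗) A vertex adjacent to the zone of a hole, and of a third color, is a hub of that hole.

We find a set $Y$, with $H\subseteq Y\subseteq U$, whose set $Z$ of outside neighbors has two properties:

1. $Z$ is a clique of hubs of $H$, and shares no color with $Y$;
2. the family on the cliques of $Y\cup Z$ extends to all sets $Z\cup R$ with $R\subseteq Y$ transversal.

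*Case 1: the hubs of $H$ form a clique, possibly empty.* Let $Y$ be the zone of $H$. Then $Z$ is the set of hubs, and property 1 holds.

For $z\in Z$, let $Y_z$ be its set of neighbors in $Y$. This set is connected, since a shortest path in $Y$ joining two of its connected components would form with $z$ a three-colored hole. Let $Y_0\supseteq H$ consist of the vertices of $Y$ adjacent to all of $Z$. By (∗), every hole in $Y$ lies in $Y_0$. As $Y$ is bipartite, each of its edges is either a bridge or an edge of a hole.

It follows that every path in $Y$ between vertices of $Y_z$ stays in $Y_z$. Hence $Y_0$ is connected, and $Y$ arises from it by successively attaching leaves. Moreover, when a leaf $y$ is attached to $y'$, every neighbor of $y$ in $Z$ is adjacent to $y'$.

We already have laws on $Z\cup e$ for all edges $e$ of $Y_0$. When attaching $y$, draw its value from the given conditional law given $y'$ and the neighbors of $y$ in $Z$. This yields consistent laws on $Z\cup e$ for all edges of $Y$. Finally, make nonadjacent vertices of different colors conditionally independent given $Z$. Since $Y$ has two colors, property 2 follows.

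*Case 2: two hubs are nonadjacent.* They form a hole with any two nonadjacent vertices of $H$. So the two hubs share a color, as do any two nonadjacent vertices of $H$. Thus $H$ and these hubs induce a complete multipartite graph whose parts are its color classes, each of size at least two. Let $Y$ be a maximal superset with this property. It has at least three parts, and $Y\subseteq U$.

Let $z\notin Y$ be adjacent to $y\in Y$. Each vertex of $Y$ not colored like $z$ lies with $y$ on a hole that avoids the color of $z$. By (∗), it is adjacent to $z$. Maximality now implies that the color of $z$ is absent from $Y$.

Two nonadjacent outside neighbors would form a hole with two vertices of one part. They would therefore share a color, and could be added as a new part. This proves property 1. Property 2 holds because its sets are cliques.

*Gluing.* We claim that $Z\cap U=\varnothing$. Suppose $z\in Z$ lies in the zone of a hole $H'$. One color of $H'$ is that of $z$, so some $h\in H$ has a color absent from $H'$. By (∗), $h$ is a hub of $H'$. Two vertices of $H'$ colored like $z$ then belong to the clique $Z$, which is impossible.

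Now let $R\cap U$ be transversal. Induction applied to $G-Y$ gives a law on $(R\setminus Y)\cup Z$, and property 2 gives one on $(R\cap Y)\cup Z$. Make them conditionally independent given $Z$. The resulting laws are consistent, and they extend the data because every clique lies in $G-Y$ or in $Y\cup Z$. ∎

In particular, product domains and all two-dimensional domains are conclusive. The second obstruction in the proof is a form of monogamy of nonlocal correlations (Barrett et al., 2005). The two cases are the building blocks of Gavril's (1977) clique separable graphs.

## 3. The complexity of testing separability

A dataset lists the alternatives, the observed menus, and, for each menu, the bundles of positive probability with their rational probabilities. Let $N$ be its length. Hardness refers to polynomial-time many-one reductions.

**Theorem 2.** *Deciding whether a separable stochastic joint choice is completable is EXP-complete. For every fixed $\eta>0$, it is EXP-hard to distinguish $\delta(\rho)=0$ from $\delta(\rho)>N^{-\eta}$, under either one of the following restrictions:*

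*(a) every dimension has at most three alternatives;*

*(b) every observed menu has only two nonsingleton entries, each of size four.*

The proof starts from a game with exponentially many questions. We store its answers as parities of polynomially many bits, called shares. We then check each rule of the game through a long sequence of local equations, called a ledger. The main point is that these equations enforce the rules without imposing anything else on the shares.

### Two known results

A *strategy* for several players assigns a law on tuples of answers to each tuple of questions. It is *no-signalling* if the law of any group's answers depends only on that group's questions.

**Fact 1** (Kalai, Raz and Rothblum, 2014). *Every $L\in\mathrm{EXP}$ has a polynomial-time verifier which, on input $u$ and a uniformly random string $r$, sends one question to each of polynomially many players and then accepts or rejects their answers. If $u\in L$, there are answer functions, each depending only on its player's question, that are accepted for every $r$. If $u\notin L$, every no-signalling strategy is accepted with probability at most $1/2$.*

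Fix $L$ and $u$. Below, "polynomial" refers to $|u|$, and bits are added in $\mathbb F_2$.

Replace each player by one player per answer bit. Write the verifier's decision as a circuit of fan-in two in $r$ and the answers. For each gate, add a player who is asked $r$ and should report the value of that gate.

We obtain players $j$ with questions $\kappa_j(r)\in\{0,1\}^s$, padded so that $s\ge|u|$, and answers $y_j\in\mathbb F_2$. The gate equations, and the requirement that the output be 1, form $m$ *tests* $P(r,y)=0$, each multilinear of degree at most two. They satisfy:

- **(Y)** if $u\in L$, there are functions $f_j$ such that $y_j=f_j(\kappa_j(r))$ passes all tests for every $r$;
- **(N)** if $u\notin L$, every no-signalling strategy passes all tests with probability at most $1/2$.

For (N), discard the gate players and regroup the others. This preserves no-signalling.

**Fact 2** (Guruswami, Umans and Vadhan, 2009). *For all $s$ and $1\le K\le2^{s-1}$, there is a map $\Gamma:\{0,1\}^s\times[d]\to[M]$, computable in time polynomial in $s$, with $18\le d\le\mathrm{poly}(s)$ and $M\le4d^2K^2$, such that any $t\le2K$ distinct strings $\kappa$ produce at least $3dt/4$ distinct pairs $(i,\Gamma(\kappa,i))$.*

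This is their expander with $\alpha=1$ and $\varepsilon=1/4$. Indices are repeated if necessary to make $d\ge18$.

### Transcripts and shares

Take a circuit of fan-in two that computes all symbols $\Gamma(\kappa_j(r),i)$ from $r$. Introduce a *position* for each bit of $r$, each gate, and each binary prefix of each symbol, including the whole symbol. Every position other than a bit of $r$ is defined as a function of at most two earlier positions.

A *transcript* is an assignment $x$ to all positions that satisfies these defining relations. Transcripts correspond bijectively to strings $r$. The position holding $\Gamma(\kappa_j(r),i)$ is the *symbol position* $(j,i)$.

The number $\ell$ of positions has a polynomial bound $\ell_0$ valid for all $K\le2^{s-1}$. We can therefore set
$$K=12\ell_0+8m(\ell_0+1)^{15}.$$
This is at most $2^{s-1}$ except for finitely many $u$, which the reduction handles by a table. Each position has polynomially many possible values.

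For every symbol position $p$ and every $\sigma\in[M]$, introduce a binary variable $a(p,\sigma)$, called a *share*. Put
$$E_j(\kappa)=\{a((j,i),\Gamma(\kappa,i)):i\in[d]\}.$$
The sum of these shares will encode the answer of player $j$ to $\kappa$. Recycling variables along an expander is an idea of Razborov (2016). The next lemma is a standard construction for expanding parity equations, as in Schoenebeck (2008).

**Lemma 2.** *For any functions $f_j$, there is a consistent family $(\theta_V)$ on the sets $V$ of at most $K$ shares such that the shares in $E_j(\kappa)$ sum to $f_j(\kappa)$ almost surely whenever $E_j(\kappa)\subseteq V$. If $|V|\le8$, then $\theta_V$ is uniform.*

*Proof.* For a set $F$ of pairs $(j,\kappa)$, let $\partial F$ be the symmetric difference of the corresponding sets $E_j(\kappa)$. If $|F|\le2K$, Fact 2 implies that at least $d|F|/2$ shares lie in exactly one of these sets. Hence $|\partial F|\ge9|F|$.

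Let $\mathcal F_V=\{F:|F|\le K,\ \partial F\subseteq V\}$. The preceding inequality shows that $\mathcal F_V$ is closed under symmetric difference and that $\partial$ is injective on it. So the equations
$$\sum_{a\in\partial F}a=\sum_{(j,\kappa)\in F}f_j(\kappa),\qquad F\in\mathcal F_V,$$
are solvable and closed under addition. Let $\theta_V$ be uniform on their solutions. The equations supported on $V'\subseteq V$ are exactly those indexed by $\mathcal F_{V'}$, which gives consistency. If $|V|\le8$, then $\mathcal F_V=\{\varnothing\}$. ∎

### Ledgers

A *node* is a set $S$ of at most 15 positions, possibly empty. Let $\nu\le(\ell+1)^{15}$ be the number of nodes. A *label* of $S$ is an assignment $\alpha$ to $S$ satisfying every defining relation whose positions all lie in $S$. A *column* is a pair $(S,\alpha)$. A *link* is a pair of nodes $S\subset S'$ with $|S'|=|S|+1$.

For a set $\lambda$ of columns, let $\lambda_S$ be its set of labels at $S$. Call $\lambda$ *balanced* if, for every link $S\subset S'$, the set $\lambda_S$ consists exactly of the labels having an odd number of extensions in $\lambda_{S'}$. The same then holds for all nodes $S\subseteq S'$. In particular, $|\lambda_S|\le|\lambda_{S'}|$.

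**Lemma 3.** *Let $\lambda$ be balanced, with $|\lambda_S|\le4$ for all $S$. There are transcripts $x^1,\dots,x^h$, with $0\le h\le4$, such that for $|S|\le2$ the set $\lambda_S$ consists of the labels occurring an odd number of times among $x^1_S,\dots,x^h_S$.*

*Proof.* Start with $R=\varnothing$. While some $S$ with $|S|\le3$ satisfies $|\lambda_{R\cup S}|>|\lambda_R|$, replace $R$ by $R\cup S$. This happens at most four times, so $|R|\le12$ and every $R\cup S$ considered is a node.

At the end, all sets $\lambda_{R\cup S}$ with $|S|\le3$ have the same size. For $S\subseteq S'$ with $|S'|\le3$, each member of $\lambda_{R\cup S}$ has an extension in $\lambda_{R\cup S'}$. Restriction is therefore a bijection between these two sets.

Thus each $\alpha\in\lambda_R$ has a unique extension $\alpha^S\in\lambda_{R\cup S}$, and these extensions agree on overlaps. They define an assignment $x^\alpha$ to all positions. A defining relation involves a set $S$ of at most three positions, and $\alpha^S$ satisfies it. So $x^\alpha$ is a transcript. Balance between $S$ and $R\cup S$ gives the conclusion. ∎

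The following construction is made separately for each test $P$. We suppress $P$ from the notation.

In $P(r,y)$, substitute $y_j=\sum_i a((j,i),x_{(j,i)})$ and expand. Each monomial involves at most two positions. Grouping monomials by these positions gives, for every transcript $x$,
$$P(r,y)=\sum_S z_S(x_S).\tag{1}$$
Here $z_S=0$ if $|S|>2$. Otherwise $z_S(\alpha)$ is an explicit function of the at most two shares $a(p,\alpha_p)$, where $p\in S$ is a symbol position. Write $z(\lambda)=\sum_{(S,\alpha)\in\lambda}z_S(\alpha)$.

List all links, and repeat the list $4\nu+1$ times to obtain a sequence $e_1,\dots,e_T$. Each repetition is a *round*. Introduce binary *ledger variables* $w(S,\alpha,t)$ for all columns and all $0\le t\le T$. With $\Delta(S,\alpha,t)=w(S,\alpha,t)+w(S,\alpha,t-1)$, the intended equations are:

- **(L1)** $w(S,\alpha,0)=0$;
- **(L2)** $\Delta(S,\alpha,t)=0$ if $S$ is not an endpoint of $e_t$;
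- **(L3)** $\Delta(S,\alpha,t)=\Delta(S',\alpha',t)$ if $e_t$ is $S\subset S'$ and $\alpha'$ extends $\alpha$;
- **(L4)** $w(S,\alpha,T)=z_S(\alpha)$.

Along any transcript, they say that $\sum_S w(S,x_S,t)$ starts at zero, never changes, and ends at $P(r,y)$.

We collect the variables into overlapping *registers*. Each symbol position $p$ has a register containing all shares $a(p,\cdot)$. Each test and node $S$ has a register containing its ledger variables and all shares at positions in $S$. A set of variables is *admissible* if it is obtained by taking at most four variables from each register.

For an admissible set $W$, call a column *touched* if one of its ledger variables is in $W$. Let $V(W)$ consist of the shares in $W$ and those occurring in $z_S(\alpha)$ for touched columns. Then $|V(W)|\le8(\ell+m\nu)\le K-4\ell$.

To generate ledger values we use cancelling masks, as in Chaum (1988). For each test and time $t$, take a bit $\xi(t,\beta)$ for every label $\beta$ of the smaller endpoint of $e_t$. Writing $\alpha|e_t$ for restriction to that endpoint, define the linear forms
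$$\Lambda(S,\alpha,t)=\sum_{\tau\le t:\ S\in e_\tau}\xi(\tau,\alpha|e_\tau).$$

For $u\in L$, define a law $\mu_W$ in three steps.

1. Draw the shares from $\theta_{V(W)}$, using the functions in (Y).
2. Independently for each test, draw the masks uniformly subject to $\Lambda(S,\alpha,T)=z_S(\alpha)$ for all touched columns.
3. Set $w=\Lambda$ and keep the variables in $W$.

If $|W|\le4$, then $|V(W)|\le8$, so step 1 draws uniform shares. We use this version to define $\mu_W$ for $|W|\le4$ also when $u\notin L$.

**Lemma 4.**

*(i) If $u\in L$, the laws $\mu_W$ are well defined and consistent on all admissible sets.*

*(ii) For every $u$, the laws with $|W|\le4$ are well defined, consistent, and computable in polynomial time.*

*In both cases, every equation (L1)–(L4) whose variables lie in $W$ holds almost surely.*

*Proof.* Fix $W$ and a test. We first show that, almost surely,
$$z(\lambda)=0\quad\text{for every balanced set }\lambda\text{ of touched columns}.\tag{2}$$

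In case (i), at most four columns are touched at each node, so Lemma 3 applies. Add to $V(W)$ the at most $4\ell$ shares used by the resulting transcripts. Under $\theta$ on this larger set, (1) and (Y) give $z(\lambda)=0$. Since $z(\lambda)$ depends only on $V(W)$, consistency of $\theta$ proves (2).

In case (ii), $\lambda$ has at most four columns. A column at a node of size at most two would force a column at each of its at least $\ell-2>4$ immediate supersets. There is thus no such column, and (2) is trivial.

Fix share values satisfying (2). Suppose that a set $\lambda$ of touched columns and a set $I\subseteq W$ of ledger variables satisfy the identity of linear forms
$$\sum_{(S,\alpha,t)\in I}\Lambda(S,\alpha,t)=\sum_{(S,\alpha)\in\lambda}\Lambda(S,\alpha,T).\tag{3}$$
*We claim that $\lambda$ can be replaced by a set of columns touched by $I$, preserving both (3) and $z(\lambda)$.*

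Since $|I|\le4\nu$, some round contains none of the times appearing in $I$. Let $\lambda^*$ consist of the columns having an odd number of variables in $I$ at times after that round. Put $\lambda'=\lambda\mathbin\triangle\lambda^*$.

Compare in (3) the coefficients of the masks belonging to this round. Every link occurs in the round, so their equality says exactly that $\lambda'$ is balanced. Balance makes the coefficients cancel in every round, so $\sum_{\lambda'}\Lambda(S,\alpha,T)=0$. Also $z(\lambda')=0$ by (2). Hence $\lambda^*$ proves the claim.

For $I=\varnothing$, the claim says that every linear dependence among the constraints in step 2 is respected by their right-hand sides. So step 2 is feasible.

Now take $W'\subseteq W$. Given the shares, the ledger variables in $W'$ are uniform on an affine space. This space is determined by its constant parities and their values. The parity over $I\subseteq W'$ is constant exactly when (3) holds for some $\lambda$, and its value is then $z(\lambda)$. By the claim, it makes no difference whether $\lambda$ ranges over columns touched by $W$ or by $W'$.

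The two constructions therefore give the same conditional law on $W'$, and it depends only on the shares in $V(W')$. The tests are conditionally independent and the share laws are consistent, so $\mu$ is consistent.

Equations (L1)–(L4) hold by construction. For $|W|\le4$, we compute $\mu_W$ by enumerating at most $2^8$ share assignments and applying Gaussian elimination. ∎

### From registers to menus

Give each register two *readers*. A question to a reader is an ordered pair of variables from its register, and an answer is a pair of bits. Asking for one variable $v$ means asking $(v,v)$ and keeping the first bit.

Lemma 4(ii) prescribes a joint law for any two readers and any questions to them. If $u\in L$, Lemma 4(i) gives a no-signalling strategy for all readers with exactly these pairwise laws. The next lemma is a robust converse. Put
$$\varepsilon=\frac1{4m\nu(3T+4)}.$$

**Lemma 5.** *If the readers have a no-signalling strategy whose pairwise laws are all within total variation $\varepsilon$ of the prescribed ones, then $u\in L$.*

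*Proof.* Whatever the others are asked, any two readers satisfy the following with probability at least $1-\varepsilon$: they agree on repeated variables, and they obey all equations (L1)–(L4) among their variables.

On question $\kappa$, let player $j$ obtain the shares in $E_j(\kappa)$ from the first readers of the registers $(j,i)$, and answer their sum. Different players use different readers, so this strategy is no-signalling.

Fix $r$, its transcript $x$, and a test. Write $w_S^t=w(S,x_S,t)$. Let $b_t$ be the probability that the answers have nonzero sum when the first reader of each node $S$ is asked for $w_S^t$. By (L1), $b_0\le\nu\varepsilon$.

Ask the first readers for $w_S^{t-1}$ and the second readers for $(w_S^{t-1},w_S^t)$. By agreement, (L2) and (L3), the second readers' second bits have nonzero sum with probability at most $b_{t-1}+(\nu+1)\varepsilon$. By no-signalling, this probability is unchanged if the first readers are asked for $w_S^t$ instead. Using agreement again, we get
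$$b_t\le b_{t-1}+3\nu\varepsilon.$$

Finally, ask the first readers for $w_S^T$, ask the second readers for the shares in $z_S(x_S)$, and let the players ask their questions. Equation (L4) fails somewhere with probability at most $\nu\varepsilon$. Some second reader disagrees with a player's share with probability at most $2\nu\varepsilon$.

By (1), the players fail the test with probability at most $(3T+4)\nu\varepsilon$. This event involves only the players' readers, so its probability does not depend on the other questions. A union bound shows that all $m$ tests are passed with probability at least $3/4$, for every $r$. By (N), $u\in L$. ∎

*Proof of Theorem 2.* Completability is the feasibility of a linear program with one variable for each menu and bundle. Its size is $2^{O(N)}$, so the problem is in EXP.

**(b).** Make each reader a dimension. For each of its questions, create four new alternatives representing the possible answers. Add one further alternative, whose singleton is the *idle* menu. The observed menus put questions to two readers and leave all others idle. Their laws are those prescribed by Lemma 4(ii).

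This dataset is separable and computable in polynomial time. If $u\in L$, Lemmas 4(i) and 1 give a completion. If $u\notin L$, Lemma 5 gives $\delta(\rho)>\varepsilon$.

**(a).** We use parity boxes, as in Barrett and Pironio (2005). Replace each reader by two blocks of $h=O(\log|u|)$ dimensions, one block per variable in its question. Fix a surjection from the addresses $\{0,1\}^h$ onto its register.

Each dimension has alternatives $\{\mathsf a,\mathsf b,\mathsf c\}$. The menus $\{\mathsf a,\mathsf b\}$ and $\{\mathsf a,\mathsf c\}$ encode address bits 0 and 1, and $\{\mathsf a\}$ is idle. Selecting $\mathsf a$ outputs 0, and any other selection outputs 1.

A block with no idle dimension addresses a variable. Draw the addressed variables from $\mu$. Then draw all non-idle outputs uniformly, subject to each fully addressed block summing to its variable. If one dimension of a full block is omitted, the remaining outputs of that block are uniform and independent of everything else. These laws are therefore consistent wherever $\mu$ is.

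The observed menus fully address the four blocks of two readers and leave the rest idle. Each has $2^{4h}$ bundles, so the dataset has polynomial size. It is separable, and it is completable if $u\in L$.

Conversely, suppose $\delta(\rho)\le\varepsilon$. Fix an address for each variable and take block sums in a closest complete separable choice. Taking sums cannot increase total variation, so we obtain a strategy as in Lemma 5. Hence $u\in L$.

In both cases, adding polynomially many dimensions with a single alternative ensures $N^{-\eta}\le\varepsilon$. ∎

**Corollary 1.** *For each $\eta>0$ there is $\gamma>0$ such that no deterministic algorithm distinguishes $\delta(\rho)=0$ from $\delta(\rho)>N^{-\eta}$ in time $O(2^{N^\gamma})$. Unless $\mathrm{NP}=\mathrm{EXP}$, failures of completability do not always have certificates that can be checked in polynomial time.*

*Proof.* Apply Theorem 2, the time hierarchy theorem, and the closure of EXP under complementation. ∎

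The second statement rules out, under the stated assumption, any axiomatization whose violations can always be exhibited briefly, as a revealed preference cycle can.

## 4. Set-valued choices and rationalizability

The joint choices of Carpentiere et al. (2025) assign a nonempty set $c(A)\subseteq\prod_qA_q$ to each observed menu. Separability means that $c(A)$ and $c(B)$ have the same projection on $S$ whenever $A_S=B_S$. Our construction also covers this setting. The resulting exact statement is close in spirit to that of Kolaitis and Panttaja (2003).

**Theorem 3.** *Deciding whether a separable set-valued joint choice has a separable completion is EXP-complete, under either restriction of Theorem 2.*

*Proof.* For membership, start with the data on observed menus and with all available bundles on the others. Repeatedly delete $x\in c(A)$ if there are $B,S$ such that $A_S=B_S$ and $x_S$ is not in the projection of $c(B)$. No bundle selected by a completion is ever deleted. Thus a completion exists exactly when the final sets are nonempty and the observed sets are intact. This takes exponential time.

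For hardness, represent the computation on $u$ by an exponentially large circuit of constants and NAND gates, with wiring computable in polynomial time. Replace Fact 1 by the following verifier. It asks three players for the values of three arbitrary gates. It rejects if a constant is wrong, the output is reported as 0, or a NAND relation among the three answers fails.

Property (Y) holds, and Lemma 4 needs nothing more. Build the dataset as before and replace each law by its support. The result is separable, and has a separable completion if $u\in L$.

Conversely, in a set-valued completion no pair of readers ever disagrees on a variable or violates (L1)–(L4). Repeat the proof of Lemma 5 with "never occurs" in place of each probability bound, and equality of projections in place of no-signalling. The three players obtain a separable set-valued strategy all of whose answers are accepted.

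By induction along the circuit, each player reports only the true value of each gate: ask the other two players for its inputs, and use separability. Since the output is never reported as 0, we have $u\in L$. ∎

Requiring rationality over bundles does not remove the difficulty. Call a stochastic joint choice *rationalizable* if it results from maximizing a random linear order on $\prod_qX_q$ whose law is independent of the menu.

**Corollary 2.** *Under restriction (b), it is EXP-hard to distinguish datasets having a separable and rationalizable completion from those with $\delta(\rho)>N^{-\eta}$.*

*Proof.* In construction (b), each $X_q$ is partitioned into cells, namely its question menus and its idle singleton. Order the cells, and the items within each cell. If $u\in L$, we have a separable choice on all tuples $C$ of cells. Draw a bundle $x^C$ from it for each $C$.

Rank bundles first by their tuples of cells, lexicographically. Within $C$, rank them lexicographically after moving $x^C_q$ to the top of each cell $C_q$.

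The best bundle of a menu $A$ lies in the tuple $C$ in which each $C_q$ is the first cell meeting $A_q$. Its $q$-th entry is $x^C_q$ if available, and otherwise the first available item of $C_q$. Its marginal on $S$ therefore depends only on $A_S$. This gives a separable and rationalizable completion. ∎

**Remark 1.** Suppose instead that every linear order in the population must itself be separable. Each then chooses by one ranking per dimension. By Carathéodory's theorem, a dataset explained in this way is explained by polynomially many tuples of rankings with short rational weights. This hypothesis can thus be tested in NP.

Similarly, if every $|X_q|\le2$, a complete separable choice is determined by one law on $\prod_qX_q$, so completability is in NP. The number three in Theorem 2 is therefore optimal unless $\mathrm{NP}=\mathrm{EXP}$.

## 5. Conclusions

On the domains of Theorem 1, stochastic separability is fully tested by comparing pairs of menus. On unrestricted domains, its testable content is EXP-complete, and remains so with an inverse-polynomial allowance for error. The design of the menus thus determines whether a simple conclusive test is available.

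The lower bound concerns the worst case and needs a growing number of dimensions. For a fixed number, Lemma 1 gives a linear program of polynomial size. We leave open whether hardness persists with constant error, and whether it persists when both the number of alternatives per dimension and the number of varying dimensions per menu are bounded.
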